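# Non-interacting fermions in a smooth one-dimensional trap at low temperature: sharp rate of convergence to the Tracy–Widom law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the Tracy–Widom law describes the rightmost of $N$ non-interacting fermions in a one-dimensional trap, in the semiclassical large $N$ limit. The trap is smooth, and the gas fills one interval with simple turning points. We work in the canonical ensemble, at any temperature $T$ below a small constant times $N^{1/3}\hbar\omega$, where $\hbar\omega$ is the level spacing at the Fermi energy. After the best centering and scaling, the Kolmogorov distance to the Tracy–Widom law is bounded above and below by constant multiples of
$$N^{-2/3}\big(|V''(x_+)|+|E_2(e^{-\hbar\omega/T})|\big)+N^{-4/3},$$
where $x_+$ is the right edge and $E_2$ is the Eisenstein series of weight two. The ground state therefore converges at the exact rate $N^{-2/3}$ in every such trap. If $V''(x_+)=0$, heating the gas to the universal temperature $T_*\approx0.304\,\hbar\omega$ improves the rate to $N^{-4/3}$. No temperature in this range does better, and neither does any weakly excited mixture of Slater eigenstates. In the harmonic trap, the power $6/5$ of the rightmost position has an error $O(N^{-4/3})$ at another explicit temperature.

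## I. Introduction

### A. Overview

Dean, Le Doussal, Majumdar and Schehr [1] gave a universal description of the edge of a trapped ideal Fermi gas. In one dimension, the rightmost fermion follows the GUE Tracy–Widom (TW) law [2] when $T\ll N^{1/3}\hbar\omega$. At $T\sim N^{1/3}\hbar\omega$ this law is deformed into a distribution related to the Kardar–Parisi–Zhang (KPZ) equation. For the harmonic trap, the crossover was proved by Johansson [3] in the grand-canonical ensemble and by Liechty and Wang [4] in the canonical ensemble.

The accuracy of these limits at finite $N$ is best understood at $T=0$. The harmonic trap is then equivalent to the GUE, for which the error is of order $N^{-2/3}$ [6,7] and further corrections are known [8]. Such expansions have been extended to other unitary matrix ensembles [9], but these do not describe fermions in a general trap. For smooth traps in any dimension, Deleporte and Lambert [5] proved convergence of the ground state edge kernel with an error $O(\hbar^{1/3})$. In one dimension this is $O(N^{-1/3})$.

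Here we ask how small the error can be made by choosing the trap and the temperature. One might expect the ground state to be optimal, since heat broadens the edge. This is not always so. The discreteness of the spectrum narrows the edge, and a little heat cancels this effect at leading order. At the next order there is a term to which the two effects contribute with the same sign. That term sets the limit $N^{-4/3}$.

### B. Model

We consider $N$ spinless fermions with one-body Hamiltonian $H=-\hbar^2\partial_x^2+V(x)$, in units where $2m=k_B=1$. The potential and the Fermi energy $\mu$ are fixed, and satisfy the following assumption throughout.

**Assumption.** The potential $V$ is $C^\infty$ and grows at least like a positive power of $|x|$. The set $\{V\le\mu\}$ is an interval $[x_-,x_+]$, with $V<\mu$ in its interior and $V'(x_\pm)\ne0$.

The action, the classical frequency and the value of $\hbar$ are
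$$A(\epsilon)=2\int(\epsilon-V)_+^{1/2}dx,\qquad \omega(\epsilon)=\frac{2\pi}{A'(\epsilon)},\qquad \hbar=\frac{A(\mu)}{2\pi N},\tag{1}$$
and we write $\omega=\omega(\mu)$. Equivalently, one may fix $\hbar$ and stretch the trap in proportion to $N$. For $V=x^{2n}$, a change of units gives a fixed trap at fixed $\hbar$, as in [1].

The edge width, the edge temperature and the scaled level spacing are
$$w=\Big(\frac{\hbar^2}{V'(x_+)}\Big)^{1/3},\qquad T_e=wV'(x_+),\qquad \delta=\frac{\hbar\omega}{T_e}=\text{const}\times N^{-1/3}.\tag{2}$$
In these units
$$\frac{V(x_++wy)-\mu}{T_e}=y+v_2\delta^2y^2+v_3\delta^4y^3+\cdots,\qquad v_2=\frac{V''(x_+)}{2\omega^2},\quad v_3=\frac{V'(x_+)V'''(x_+)}{6\omega^4}.\tag{3}$$

Let $F$ be the TW distribution function. We study
$$P_N(s)=\Pr(x_{\max}\le x_++ws),\qquad D_N=\inf_{\alpha\in\mathbb R,\ \beta>0}\ \sup_s\,|P_N(s)-F(\alpha+\beta s)|.\tag{4}$$
Thus $D_N$ is the error left after the best $N$-dependent centering and scaling.

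Finally, set $\theta=T/\hbar\omega$ and $q=e^{-1/\theta}$, with $q=0$ in the ground state. The Eisenstein series are
$$E_2(q)=1-24\sum_{n\ge1}\frac{nq^n}{1-q^n},\qquad E_4(q)=1+240\sum_{n\ge1}\frac{n^3q^n}{1-q^n}.\tag{5}$$
Positive constants $c,C,c_0,N_0$ depend only on $V$ and $\mu$. The values of $c$ and $C$ may change from line to line.

### C. Outline and summary of the main results

**Theorem 1.** In the canonical ensemble, for all $N\ge N_0$ and $0\le T\le c_0T_e$,
$$c\,r_N\le D_N\le\sup_s|P_N(s)-F(s)|\le C\,r_N,\qquad r_N=\frac{|V''(x_+)|+|E_2(q)|}{N^{2/3}}+\frac1{N^{4/3}}.\tag{6}$$

On $[0,1)$, the function $E_2$ decreases strictly from $1$ to $-\infty$. Its zero $q_*\approx0.03728$ corresponds to $\theta_*\approx0.3040$. In the range of Theorem 1, the optimal rate $N^{-4/3}$ is therefore attained exactly when $V''(x_+)=0$ and $\theta=\theta_*+O(N^{-2/3})$.

An example is the convex trap $V=x^6-5x^4+15x^2$ with $\mu=11$. Its error is of exact order $N^{-2/3}$ in the ground state, and of exact order $N^{-4/3}$ at $\theta_*$.

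The lower bound extends beyond thermal states. For a Slater eigenstate, let $|\lambda|$ be its number of excitation quanta. This is the sum of the indices of its occupied levels, minus the same sum for the ground state.

**Theorem 2.** For $N\ge N_0$, every mixture of $N$-fermion Slater eigenstates with $\langle|\lambda|^5\rangle\le c_0N^{1/3}$ satisfies
$$D_N\ge c\left[\frac{|V''(x_+)|+\big|\langle|\lambda|\rangle-\frac1{24}\big|}{N^{2/3}}+\frac1{N^{4/3}}\right].\tag{7}$$

These two theorems concern affine normalizations of $x_{\max}$. In the harmonic trap, a nonlinear normalization removes the obstruction due to $V''(x_+)$.

**Theorem 3.** Let $V=x^2$, and take the canonical ensemble at the temperature defined by $E_2(q)=-4/5$, so that $T\approx0.360\,\hbar\omega$. Then
$$\sup_s\left|\Pr\left(\tfrac53N^{2/3}\Big[(x_{\max}/x_+)_+^{6/5}-1\Big]\le s\right)-F(s)\right|\le CN^{-4/3}.\tag{8}$$

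The proofs do not use the equivalence of ensembles. In Section II we expand the kernel of each eigenstate, and in Section III the corresponding Fredholm determinant. Section IV contains the lower bound and the proof of Theorem 2. In Section V we take the thermal average and prove Theorems 1 and 3. Section VI discusses the relation with the KPZ equation. The single-particle asymptotics are derived in the Appendix.

## II. Kernel of an excited state near the edge

### A. Occupation numbers and partitions

We label the level number $k=0,1,\dots$ by the half-integer $j=k+\frac12-N$. Its energy is $\epsilon_j$ and its normalized eigenfunction is $\psi_j$. The ground state fills the levels $j<0$. A general Slater eigenstate fills the levels $j=\lambda_i-i+\frac12$, $1\le i\le N$, where $\lambda$ is a partition with at most $N$ parts.

Put $\sigma_j=1$ for an occupied level $j>0$, $\sigma_j=-1$ for an empty level $j<0$, and $\sigma_j=0$ otherwise. Then $\sum_j\sigma_j=0$. Define
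$$p_k=\sum_j\sigma_jj^k,\qquad R_k=\sum_j|\sigma_j|\,|j|^k,\qquad \ell(\lambda)=1+\max_{1\le k\le k_0}R_k^{1/(k+1)},\qquad\gamma_\lambda=\delta\,\ell(\lambda),\tag{9}$$
where the integer $k_0$ is fixed below. We have $p_1=R_1=|\lambda|$ and $\ell(\lambda)\le1+|\lambda|$.

The state will enter the expansion through
$$m_1=\delta^2\Big(p_1-\frac1{24}\Big),\qquad m_2=\delta^3p_2,\qquad m_3=\delta^4\Big(p_3+\frac7{960}\Big),\tag{10}$$
which satisfy $|m_k|\le C\gamma_\lambda^{k+1}$. The lower bound $N^{-4/3}$ will come from the inequality
$$M_\lambda:=\frac{m_3}3+m_1^2=\delta^4\Big[\frac1{240}+|\lambda|^2+\frac13\sum_j|\sigma_j|\,|j|\Big(j^2-\frac14\Big)\Big]\ge\frac{\delta^4}{240}.\tag{11}$$

### B. Single-particle wave functions

We use the uniform Airy approximation in the form due to Cherry [12]. Primes denote derivatives in $x$, and $\{\zeta,x\}$ is the Schwarzian derivative.

**Lemma 1.** There are a neighborhood $I$ of $\mu$, a number $r>0$, and smooth functions $a(\epsilon)$ and $\zeta_0(x,\epsilon),\dots,\zeta_5(x,\epsilon)$ with the following properties for $|x-x_+|\le r$ and $\epsilon\in I$. We have $\zeta_0'>0$, and $\zeta=\sum_n\hbar^{2n}\zeta_n$ satisfies
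$$\zeta\zeta'^2-\tfrac12\hbar^2\{\zeta,x\}=V-\epsilon+O(\hbar^{12}).\tag{12}$$
Uniformly over the levels $\epsilon_j\in I$,
$$A(\epsilon_j)+\hbar^2a(\epsilon_j)=2\pi\hbar(N+j)+O(\hbar^3),\tag{13}$$
$$\psi_j=C_j\,\hbar^{-1/6}\zeta'^{-1/2}\mathrm{Ai}(\hbar^{-2/3}\zeta)\big|_{\epsilon=\epsilon_j}+O(\hbar^{10}),\qquad C_j^2=\omega(\epsilon_j)+O(\hbar^2).\tag{14}$$

The proof is in the Appendix. By Weyl's law, all levels with $|j|\le\delta^{-2}$ lie in $I$ for large $N$.

Set $x=x_++wy$, $\epsilon=\mu+T_ez$ and $Y(y,z)=\hbar^{-2/3}\zeta$. The quantities $w$, $T_e$ and $\hbar^{2/3}$ are constant multiples of $t=\delta^2$. Hence $Y=t^{-1}\mathcal Y(ty,tz,t^3)$, where $\mathcal Y$ is smooth and vanishes at the origin. Its expansion in $t$ has polynomial coefficients. By (3) and (12), it reads
$$Y=y-z+v_2\delta^2Y_2+\delta^4(v_3Y_3+v_2^2\widetilde Y)+\cdots.\tag{15}$$
Here $\widetilde Y$ is a universal polynomial, and $Y_n$ is the unique polynomial solution of $Y_n+2(y-z)\partial_yY_n-\frac12\partial_y^3Y_n=y^n$. Explicitly,
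$$Y_2=\frac{y^2}5+\frac{4zy+8z^2}{15},\qquad Y_3=\frac{y^3+3}7+\frac{6zy^2+8z^2y+16z^3}{35}.\tag{16}$$

Let $\phi_z(y)=(\partial_yY)^{-1/2}\mathrm{Ai}(Y)$ for $y\le r/w$, and $\phi_z(y)=0$ beyond. Let $\Pi(z)=\phi_z\otimes\phi_z$. From now on operators act on $L^2(s,\infty)$, and their errors are measured in trace norm. We put $S=1+\max(-s,0)$ and assume for the moment that $S\le\ln(1/\delta)$.

After shrinking $r$ and $I$, we have $\partial_x\zeta_0\ge c$ and $\partial_\epsilon\zeta_0\le-c$. Writing $y_\pm$ and $z_\pm$ for positive and negative parts, this gives, for $0\le t\le\delta^2$,
$$Y\ge c(y_++z_-)-C(1+y_-+z_+).$$
The derivatives of $Y$ are polynomially bounded in $(y,z)$. By the decay of the Airy function, the finitely many derivatives of $\Pi$ in $z$ and $t$ used below have trace norm at most
$$B(z)=C(S+z_+)^{n_0}\min(1,e^{CS-cz_-})\tag{17}$$
for a fixed integer $n_0$. We adjust the constants so that this remains true after multiplication by $1+|z|$, and we set $k_0=n_0+4$.

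For $z\le2/\delta$ the cutoff at $r/w$ has an exponentially small effect. Taylor's formula in $t$ then gives
$$\Pi=\Pi_0+v_2\delta^2\Pi_2+\delta^4(v_3\Pi_3+v_2^2\widetilde\Pi)+O(\delta^6B),\tag{18}$$
and likewise for the derivatives in $z$. Here $\Pi_0(z)=\mathrm{Ai}(\cdot-z)\otimes\mathrm{Ai}(\cdot-z)$. For $n=2,3$, the kernel $\Pi_n$ is obtained by applying $Y_n\partial_y-\frac12(\partial_yY_n)$ to each factor of $\Pi_0$ in turn and adding the results.

We write $K_n=\int_{-\infty}^0\Pi_n\,dz$ and $\widetilde K=\int_{-\infty}^0\widetilde\Pi\,dz$. In particular $K:=K_0$ is the Airy kernel.

### C. Sum over the occupied levels

Let $\mathcal K_\lambda$ be the projector on the occupied levels, written in the variable $y$ and restricted to $(s,\infty)$. Suppose $\gamma_\lambda\le1$. All particles and holes then have $|j|\le R_1\le\delta^{-2}$.

Levels below $I$, and the region $x>x_++r$, contribute exponentially little by the usual Agmon decay in the forbidden region. By (14) and (17), the same holds for the remaining levels with $j<-\delta^{-2}$.

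Define $z(\nu)$ by $A(\mu+T_ez(\nu))=2\pi\hbar(N+\nu)$. Then, for a constant $\kappa_1$,
$$z(0)=0,\qquad z'(0)=\delta,\qquad z''(0)=\kappa_1\delta^4,\qquad z^{(k)}=O(\delta^{3k-2}).$$
By (13), the scaled energy of level $j$ is $z(j)+\kappa_0\delta^4+O(\delta^6(1+|z(j)|))$, for another constant $\kappa_0$.

Since $T_e=\hbar^2/w^2$, Eq. (14) shows that the scaled eigenfunction is, up to a negligible error, a multiple of $\phi_z$ at this energy. The square of the multiple is $\hbar C_j^2/T_e=z'(j)(1+O(\delta^6))$. The projector on level $j$ is therefore
$$f(j)+O\big(\delta^7B(z(j))\big),\qquad f(\nu)=z'(\nu)\,\Pi\big(z(\nu)+\kappa_0\delta^4\big).\tag{19}$$

We have $f^{(k)}=O(\delta^{k+1}B)$. The midpoint Euler–Maclaurin formula and Taylor's formula give, respectively,
$$\sum_{-\delta^{-2}\le j<0}f(j)=\int_{-\delta^{-2}}^0f\,d\nu-\frac{f'(0)}{24}+\frac{7f'''(0)}{5760}+O(S^C\delta^6),$$
$$\sum_j\sigma_jf(j)=\sum_{k=1}^3\frac{p_k}{k!}f^{(k)}(0)+O\big(S^C(\delta^5R_4+\delta^{k_0+1}R_{k_0})\big).\tag{20}$$
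Both errors are $O(S^C\gamma_\lambda^5)$, and so is the sum of the errors in (19).

Up to an exponentially small term, the integral in (20) is the integral of $\Pi(z)$ over $z<\kappa_0\delta^4$. Moreover,
$$f'(0)=\delta^2\Pi'(0)+\kappa_1\delta^4\Pi(0)+O(S^C\delta^6),\qquad f^{(k)}(0)=\delta^{k+1}\Pi^{(k)}(0)+O(S^C\delta^{k+3})\quad(k=2,3).$$
Set $m_0=\kappa_0\delta^4+\kappa_1\delta^2m_1$, which is $O(\gamma_\lambda^4)$. Inserting (18), we obtain
$$\mathcal K_\lambda=K+\sum_{k=0}^3\frac{m_k}{k!}\Pi_0^{(k)}(0)+v_2\delta^2K_2+v_3\delta^4K_3+v_2\delta^2\big(m_1\Pi_2'(0)+v_2\delta^2\widetilde K\big)+O(S^C\gamma_\lambda^5).\tag{21}$$

## III. Statistics of the rightmost fermion in an excited state

In a Slater state the positions form a determinantal process. The distribution function in (4) is then $P_\lambda(s)=\mathrm{Det}(1-\mathcal K_\lambda)$.

**Proposition 1.** For $N\ge N_0$ and every partition with at most $N$ parts, $\sup_s|P_\lambda-\mathcal P_\lambda|\le C\gamma_\lambda^5$, where
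$$\begin{aligned}\mathcal P_\lambda={}&F-m_0F'+m_1F''-\tfrac12m_2F'''+\tfrac16m_3F''''-M_\lambda G\\&+v_2\delta^2\Phi_2+v_3\delta^4\Phi_3+v_2\delta^2(m_1\Psi_1+v_2\delta^2\Psi_2).\end{aligned}\tag{22}$$
All the functions of $s$ in this formula are bounded and independent of $V$, $N$ and $\lambda$. They satisfy
$$G=\frac{F''''-4sF''+2F'}{12},\qquad\Phi_2=\frac{s^2F'}5-\frac{2F''}{15},\qquad\Phi_3\sim\frac{s^3F'}7\quad(s\to+\infty).\tag{23}$$

### A. Expansion of the Fredholm determinant

Let $k_i\in[0,1]$ be the eigenvalues of $K$, and let $L$ be of trace class. Expanding in principal minors in an eigenbasis of $K$ gives
$$\mathrm{Det}(1-K-L)=\sum_{n\ge0}d_n(L),\qquad d_n(L)=(-1)^n\sum_{|J|=n}\det L_J\prod_{i\notin J}(1-k_i).$$
The product is at most $e^{n-\mathrm{Tr}K}$, and $\sum_{|J|=n}|\det L_J|\le\|\wedge^nL\|_1\le\|L\|_1^n/n!$. Since $\mathrm{Tr}\,K\ge cS^{3/2}-C$,
$$|d_n(L)|\le Ce^{-cS^{3/2}}\frac{(e\|L\|_1)^n}{n!}.\tag{24}$$
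By polarization, a similar bound holds for the bilinear form associated with $d_2$.

Define $\mathcal P_\lambda$ as the sum of $F$, of $d_1$ applied to the explicit corrections in (21), and of $d_2(m_1\Pi_0'(0)+v_2\delta^2K_2)$. By (24), its coefficient functions are $O(S^Ce^{-cS^{3/2}})$ on the whole real line. The error bound is thus trivial when $\gamma_\lambda$ exceeds a small constant.

For small $\gamma_\lambda$ and $S\le\ln(1/\gamma_\lambda)$, we have $\|\mathcal K_\lambda-K\|_1\le CS^C\gamma_\lambda^2\le1$. Equations (21) and (24) then give
$$|P_\lambda-\mathcal P_\lambda|\le CS^Ce^{-cS^{3/2}}\gamma_\lambda^5.$$
For $S\ge\ln(1/\gamma_\lambda)$, the function $\mathcal P_\lambda$ is $O(\gamma_\lambda^5)$. So is $P_\lambda$, by monotonicity and the estimate at $S=\ln(1/\gamma_\lambda)$. This proves the uniform error bound.

### B. Evaluation of the coefficients

It remains to identify $\mathcal P_\lambda$ with (22) and to prove (23). Identities of the following type, including the one for $G$, go back to Shinault and Tracy [11] and to Bornemann [8]. We derive those that we need. In this subsection both $x$ and $y$ are scaled positions.

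*Translations.* Put $\mathcal R=(1-K)^{-1}$, so that $d_1(L)=-F\,\mathrm{Tr}(\mathcal RL)$. Define
$$u_{ik}=\langle\mathrm{Ai}^{(i)},\mathcal R\,\mathrm{Ai}^{(k)}\rangle,\qquad G=F\,(u_{00}u_{11}-u_{01}^2).$$
After translating the interval to $(0,\infty)$, we have $\partial_sK=-\mathrm{Ai}\otimes\mathrm{Ai}$. Hence
$$F'=Fu_{00},\qquad(Fu_{ik})'=F(u_{i+1,k}+u_{i,k+1}+u_{00}u_{ik}-u_{i0}u_{k0}).\tag{25}$$
Repeated differentiation gives
$$F''=2Fu_{01},\qquad F'''=2F(u_{02}+u_{11}),\qquad F''''=F(2u_{03}+6u_{12})+2G.\tag{26}$$
For $k=0,1,2,3$, the values of $d_1(\Pi_0^{(k)}(0))$ are therefore $-F'$, $F''$, $-F'''$ and $F''''-2G$. The operator $\Pi_0'(0)$ has rank two, and $d_2(\Pi_0'(0))=-G$.

This gives (22), with $\Phi_n=d_1(K_n)$. The functions $\Psi_1$ and $\Psi_2$ collect the remaining terms containing $v_2$.

*Changes of variable.* The kernel $\sqrt{g'(x)}K(g(x),g(y))\sqrt{g'(y)}$ has determinant $F(g(s))$. Take $g(x)=x+\tau x^n$ and differentiate at $\tau=0^+$. For $n=1,2$ this gives
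$$d_1(X_nK)=s^nF',\qquad X_n=x^n\partial_x+y^n\partial_y+\tfrac n2(x^{n-1}+y^{n-1}).\tag{27}$$
Write $a=\mathrm{Ai}(x-z)$ and $b=\mathrm{Ai}(y-z)$, and let $a',b'$ be the corresponding values of $\mathrm{Ai}'$. The Airy equation and (16) give
$$X_1(ab)=\partial_z\big[a'b'-(x+y-z)ab\big],$$
$$\Pi_2-\tfrac15X_2(ab)=\partial_z\Big[\tfrac2{15}(a'b+ab')+\tfrac{4z}{15}\big(a'b'-(x+y+z)ab\big)\Big].$$

We integrate these over $z<0$. The second identity becomes $K_2=\frac15X_2K-\frac2{15}\Pi_0'(0)$, which proves the formula for $\Phi_2$. The first gives $sF'=F(2u_{02}-u_{11})$. Differentiating with (25), we get
$$F'+sF''=2Fu_{03}-G.\tag{28}$$

*The function $G$.* We have $[x,K]=\mathrm{Ai}\otimes\mathrm{Ai}'-\mathrm{Ai}'\otimes\mathrm{Ai}$ and $[x,\mathcal R]=\mathcal R[x,K]\mathcal R$. Since $\mathrm{Ai}''=x\,\mathrm{Ai}$ and $\mathrm{Ai}'''=\mathrm{Ai}+x\,\mathrm{Ai}'$,
$$F(u_{03}-u_{12})=F'-F\langle\mathrm{Ai},[x,\mathcal R]\,\mathrm{Ai}'\rangle=F'-G.$$
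Eliminating $u_{03}$ and $u_{12}$ with (26) and (28) gives the formula for $G$.

*Right tail of $\Phi_3$.* Let $\rho(s)=\int_{-\infty}^0\mathrm{Ai}(s-z)^2dz$, so that $F'\sim\rho$ as $s\to+\infty$. In this limit $\|K_3\|_1=O(s^C\rho)$, and $\|K\|$ decays faster than any power. Hence $\Phi_3=-\mathrm{Tr}\,K_3+o(\rho)$. Integration by parts gives
$$-\mathrm{Tr}\,K_3=\int_{-\infty}^0dz\Big[Y_3(s,z)\,\mathrm{Ai}(s-z)^2+2\int_s^\infty(\partial_yY_3)\,\mathrm{Ai}(y-z)^2dy\Big].$$
The integrals concentrate where $|z|$ and $y-s$ are of order $s^{-1/2}$. The right side is thus asymptotic to $s^3\rho/7$. This completes the proof of Proposition 1. ∎

## IV. Lower bound for mixtures of eigenstates

### A. Independence of the corrections

We claim that the eight functions
$$F',\quad sF',\quad F'',\quad sF'',\quad F''',\quad F'''',\quad s^2F',\quad\Phi_3\tag{29}$$
are linearly independent. We use the Painlevé representation [2,13]
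$$F'/F=\int_s^\infty h^2=h'^2-sh^2-h^4,\qquad h''=sh+2h^3,$$
where $h\sim\mathrm{Ai}$ at $+\infty$ and $h^2\sim|s|/2$ at $-\infty$.

At $+\infty$ these formulas give $F^{(k)}=O(s^{(k-1)/2}\rho)$ for $1\le k\le4$. The first six functions in (29) are thus $O(s^{3/2}\rho)$. The last two are asymptotic to $s^2\rho$ and $s^3\rho/7$, so they cannot appear in a linear relation.

At $-\infty$ we have $F'/F\sim s^2/4$, and the first three derivatives of $F'/F$ are $O(s^2)$. Hence $F^{(k)}/F\sim(s^2/4)^k$ for $k\le4$. After division by $F$, the first six functions grow with the distinct powers $2,3,4,5,6,8$. This proves the claim.

### B. Optimization over centering and scaling

**Lemma 2.** For any probability law on partitions such that $\langle\gamma_\lambda^5\rangle$ is smaller than a suitable constant,
$$\inf_{\alpha,\beta}\sup_s\big|\langle\mathcal P_\lambda(s)\rangle-F(\alpha+\beta s)\big|\ge c\,\Delta,\qquad\Delta=\delta^2|v_2|+|\langle m_1\rangle|+\langle M_\lambda\rangle.\tag{30}$$

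*Proof.* Both $\Delta$ and $\sup|\langle\mathcal P_\lambda\rangle-F|$ are $O(\langle\gamma_\lambda^5\rangle^{2/5})$. Since $F$ is continuous and strictly increasing, it suffices to consider $(\alpha,\beta)$ in a small fixed neighborhood of $(0,1)$.

Choose a compact interval on which the functions (29) are independent. On this interval, the difference in (30) is a linear combination of them, up to an error
$$O\big(\alpha^2+(\beta-1)^2+\delta^2|v_2|\langle\gamma_\lambda^2\rangle\big).$$
By (22) and (23), the coefficients of $s^2F'$, $F''$, $sF''$, $sF'$ and $F'$ are, in this order,
$$\frac{v_2\delta^2}5,\qquad\langle m_1\rangle-\frac{2v_2\delta^2}{15},\qquad\frac{\langle M_\lambda\rangle}3,\qquad1-\beta,\qquad-\alpha-\langle m_0\rangle-\frac{\langle M_\lambda\rangle}6.$$
By (11), $|\langle m_0\rangle|\le C\Delta$. Linear independence now shows that the supremum norm of the combination is at least $c(\Delta+|\alpha|+|\beta-1|)$. This absorbs the error. ∎

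*Proof of Theorem 2.* Since $\ell\le1+|\lambda|$, the hypothesis gives $\langle\gamma_\lambda^5\rangle\le C(\delta+c_0)\delta^4$. Proposition 1, Lemma 2 and (11) yield
$$D_N\ge c\Big(\delta^2|v_2|+\delta^2\big|\langle|\lambda|\rangle-\tfrac1{24}\big|+\frac{\delta^4}{240}\Big)-C(\delta+c_0)\delta^4.$$
Taking $c_0$ small and $N$ large proves (7). ∎

## V. Canonical ensemble at finite temperature

### A. Reduction to an equally spaced spectrum

Let $\langle\cdot\rangle_q$ be the average over all partitions with weights $q^{|\lambda|}/Z(\theta)$, where $Z(\theta)=\prod_{n\ge1}(1-q^n)^{-1}$. Put $\gamma=\delta(1+\theta)$, and note that $\theta\delta=T/T_e$.

**Lemma 3.** For every $p\ge1$, $\langle\ell^p\rangle_q\le C_p(1+\theta)^p$. If $N\ge N_0$ and $\theta\delta\le1/8$, the canonical distribution satisfies $\sup_s|P_N-\langle\mathcal P_\lambda\rangle_q|\le C\gamma^5$.

*Proof.* The case $\theta=0$ is Proposition 1, so let $\theta>0$.

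*Moments.* Under $\langle\cdot\rangle_q$, the number of parts equal to $n$ is geometric with ratio $q^n$. Its $L^p$ norm is at most $C_p(1+\theta/n)e^{-n/(p\theta)}$. Summing over $n$, we find that $\sum_i\lambda_i^k$ has $L^p$ norm at most $C_{p,k}(1+\theta)^{k+1}$. The same holds for the transposed partition $\lambda'$. The moment bound follows from $R_k\le\sum_i\lambda_i^k+\sum_i\lambda_i'^k$.

*Distant excitations.* The Gibbs weight relative to the ground state is
$$W(\lambda)=\prod_{\sigma_j\ne0}b_j,\qquad b_j=e^{-|\epsilon_j-\mu|/T}.$$
For $|j|\le\delta^{-2}$, Eq. (13) gives
$$(\epsilon_j-\mu)/\hbar\omega=j+O(\delta^3j^2).\tag{31}$$
The sum of $b_j$ over these levels is at most $4\theta\le1/(2\delta)$.

All other levels have $|\epsilon_j-\mu|\ge\hbar\omega/(2\delta^2)$. Since $T\le1/2$ for large $N$, they satisfy $b_j\le e^{-2/\delta}e^{\mu-\epsilon_j}$. Also $\sum_je^{-\epsilon_j}\le C\hbar^{-1}\int e^{-V}$, by the Golden–Thompson inequality.

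Call $\lambda$ *near* if all its particles and holes have $|j|\le\delta^{-2}$. The other states have total weight at most
$$\Big(\sum_{|j|>\delta^{-2}}b_j\Big)\prod_j(1+b_j)\le Ce^{-1/\delta}.$$
The same bound holds for the weights $q^{|\lambda|}$. Since $0\le P_\lambda\le1$ and $W(\emptyset)=1$, we may replace $W$ by its restriction $\widetilde W$ to near partitions. These have fewer than $N$ parts when $N$ is large.

*Near excitations.* For near $\lambda$, Eq. (31) gives
$$\big|\theta\ln W+|\lambda|\big|\le C\delta^3R_2\le C\delta|\lambda|.$$
With $\theta'=\theta/(1-C\delta)$, it follows that
$$|W-q^{|\lambda|}|\le C\delta^3\theta^{-1}R_2\,e^{-|\lambda|/\theta'}.$$
The mean of $|\lambda|$ at temperature $\theta'$ is at most $\pi^2\theta'^2/6$. Hence $Z(\theta')/Z(\theta)\le e^{C\delta\theta}\le C$.

The moment bound at $\theta'$ now gives, for each $p\ge0$,
$$\frac1{Z(\theta)}\sum_\lambda|\widetilde W(\lambda)-q^{|\lambda|}|\,\ell(\lambda)^p\le C_p\,\delta^3(1+\theta)^{p+2}.\tag{32}$$
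For $\theta\le1$, the factor $\theta^{-1}$ is absorbed because $R_2(\emptyset)=0$, so the relevant average is $O(e^{-c/\theta})$. Partitions that are not near are handled by the Cauchy–Schwarz inequality.

The right side of (32) is small for $p=0$. Using it also for $p=5$, we see that the averaged error in Proposition 1 is $O(\gamma^5)$. Finally, $|\mathcal P_\lambda-F|\le C(\gamma_\lambda^2+\gamma_\lambda^4)$. Changing the normalized weights from $\widetilde W$ to $q^{|\lambda|}$ therefore costs $O(\delta^3(1+\theta)^2\gamma^2)$, which is $O(\gamma^5)$. ∎

### B. Eisenstein series and the optimal temperature

The one-point formula of Bloch and Okounkov [10] states that, for $0<\tau<1/\theta$,
$$\Big\langle\sum_{i\ge1}e^{\tau(\lambda_i-i+1/2)}\Big\rangle_q=\frac1{2\sinh(\tau/2)}\prod_{n\ge1}\frac{(1-q^n)^2}{(1-q^ne^\tau)(1-q^ne^{-\tau})}.$$
The left side equals $[2\sinh(\tau/2)]^{-1}+\sum_{k\ge1}\langle p_k\rangle_q\tau^k/k!$. The right side equals $\tau^{-1}\exp(-E_2\tau^2/24+E_4\tau^4/2880+\cdots)$. Comparing coefficients,
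$$\langle m_1\rangle_q=-\frac{\delta^2E_2}{24},\qquad\langle m_2\rangle_q=0,\qquad\frac{\langle m_3\rangle_q}6=\delta^4\Big(\frac{E_2^2}{1152}+\frac{E_4}{2880}\Big).$$
Ramanujan's identity $q\,\partial_qE_2=(E_2^2-E_4)/12$ shows that the variance of $|\lambda|$ is $(E_4-E_2^2)/288$. Therefore
$$\langle M_\lambda\rangle_q=\delta^4E_4/240.$$

Substituting in (22) and using Lemma 3, we obtain, uniformly in $s$ and in $0\le T\le T_e/8$,
$$\begin{aligned}P_N={}&F+\delta^2\Big[v_2\Big(\frac{s^2F'}5-\frac{2F''}{15}\Big)-\frac{E_2}{24}F''\Big]+\delta^4\Big[\frac{E_2^2}{1152}F''''+\frac{E_4}{1440}(2sF''-F')\Big]\\&+\delta^4\Big[v_3\Phi_3-\Big(\kappa_0-\frac{\kappa_1E_2}{24}\Big)F'-\frac{v_2E_2}{24}\Psi_1+v_2^2\Psi_2\Big]+O(\gamma^5).\end{aligned}\tag{33}$$

*Proof of Theorem 1.* Comparing the sums (5) with integrals gives $1+|E_2|\asymp(1+\theta)^2$ and $E_4\asymp(1+\theta)^4$. In particular $\gamma^4\le C(\delta^4+\delta^2|E_2|)$, so (33) gives the upper bound.

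For the lower bound, Lemmas 2 and 3 give
$$D_N\ge c\big(\delta^2|v_2|+\delta^2|E_2|+\delta^4E_4\big)-C\gamma^5.$$
We have $\gamma^5\le C(\delta+c_0)\delta^4E_4$, so the last term is absorbed when $c_0$ is small and $N$ is large. Since $E_4\ge1$, this proves (6). ∎

### C. The harmonic oscillator

For $V=x^2$ we have $\delta=N^{-1/3}$, $v_2=1/4$ and $w/x_+=\delta^2/2$. At fixed $\theta$, Eq. (33) becomes
$$P_N=F+N^{-2/3}\Big[\frac{s^2}{20}F'-\Big(\frac1{30}+\frac{E_2}{24}\Big)F''\Big]+O(N^{-4/3}).\tag{34}$$
At $T=0$ the coefficient of $F''$ is $-3/40$, in agreement with the GUE expansion [6,8].

*Proof of Theorem 3.* The coefficient of $F''$ in (34) vanishes when $E_2=-4/5$. The change of variable in (8) is
$$g(s)=\tfrac53\delta^{-2}\big[(1+\delta^2s/2)_+^{6/5}-1\big].$$
For $|s|\le\ln N$ it equals $s+\delta^2s^2/20+O(\delta^4|s|^3)$. Since $F'$ and $F''$ decay faster than any power, $F(g(s))=P_N(s)+O(\delta^4)$ uniformly on this interval. At its endpoints both sides are within $O(\delta^4)$ of $0$ or $1$. Monotonicity extends the estimate to the whole line. ∎

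## VI. Discussion and open problems

### A. Connection to the KPZ equation

The finite temperature edge kernel of [1] is $\int\Pi_0(z)(1+e^{bz})^{-1}dz$. Its Fredholm determinant $Q_b(s)$ is the generating function of the droplet solution of the KPZ equation at time $b^3$.

For large $b$ and fixed $s$, Taylor expansion of $\Pi_0$ puts this kernel in the form (21), with error $O(b^{-5})$. The parameters are $v_2=v_3=m_0=m_2=0$, $m_1=\pi^2/(6b^2)$ and $m_3=7\pi^4/(60b^4)$. The calculation of Section III gives
$$Q_b=F+\frac{\pi^2}{6b^2}F''+\frac{\pi^4}{b^4}\Big[\frac{F''''}{72}+\frac{2sF''-F'}{90}\Big]+O(b^{-5}).\tag{35}$$
The term $b^{-2}$ was found in Appendix B of [1], where the term $b^{-4}$ was left unevaluated.

Both terms can also be read from (33). For large $\theta$ we have $E_2\sim-(2\pi\theta)^2$ and $E_4\sim(2\pi\theta)^4$, while $b=1/(\theta\delta)$. Thus (33) connects the finite-size corrections of the ground state to the finite-time corrections of the KPZ equation. Between these two regimes $E_2$ changes sign, whereas $E_4$ stays positive.

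### B. Conclusion

For smooth traps in which the gas fills one interval, and for $T\le c_0T_e$, we have found the exact order of the error in the Tracy–Widom description of the rightmost fermion. Among affine normalizations the best rate is $N^{-4/3}$. It requires $V''(x_+)=0$ and a mean excitation of asymptotically $1/24$ of a quantum.

Several questions remain. Our lower bounds do not cover nonlinear changes of variable, and it would be interesting to find the best rate for a fixed smooth function of $x_{\max}$. With several wells, the number of particles in the rightmost well can fluctuate, and the thermal average must be reconsidered. We also do not know the optimal rates for the edge kernels of [1] in dimension $d>1$ at positive temperature.

## Appendix: Levels and wave functions near the Fermi energy

We prove Lemma 1. The method is classical [12], and (13) is a truncation of the Bohr–Sommerfeld rule [14]. We give the argument because the normalization is needed up to $O(\hbar^2)$.

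*Construction.* Fix $x_0\in(x_-,x_+)$ and a small $r>0$. Put $J_+=[x_0-r,x_++r]$. For $\epsilon$ near $\mu$, let $\zeta_0$ be the smooth increasing solution of $\zeta_0\zeta_0'^2=V-\epsilon$ on $J_+$.

In the coordinate $\xi=\zeta_0$, each further order of (12) has the form $2\xi\partial_\xi\zeta_n+\zeta_n=g_n$, with $g_n$ smooth and already known. It has the smooth solution $\zeta_n(\xi)=\int_0^1g_n(\xi t^2)dt$. This gives (12).

Let $f_+=\hbar^{-1/6}\zeta'^{-1/2}\mathrm{Ai}(\hbar^{-2/3}\zeta)$, and define $\tilde f_+$ in the same way with $\mathrm{Bi}$. These functions have Wronskian $1/(\pi\hbar)$. They solve the eigenvalue equation exactly for a potential $V+O(\hbar^{12})$.

*Comparison with an eigenfunction.* Write a normalized eigenfunction as $\psi=a_1f_++a_2\tilde f_+$, by variation of constants. Then
$$a_1'=O(\hbar^{11})\,\psi\tilde f_+,\qquad a_2'=O(\hbar^{11})\,\psi f_+.$$
Integrate the first equation from the turning point. Integrate the second from $x_++r$, where $\psi$ and $\psi'$ are exponentially small.

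Both $f_+$ and $\tilde f_+$ are $O(\hbar^{-1/6})$ in the allowed region, and $|\tilde f_+(x)f_+(x')|\le C\hbar^{-1/3}$ for $x\le x'$. A derivative costs at most a factor $C/\hbar$ in these bounds. Hence, on $J_+$,
$$\psi=C_+f_++O(\hbar^{10}),\qquad\psi'=C_+f_+'+O(\hbar^9).$$
The reflected construction gives $f_-$ and $C_-$ on $J_-=[x_--r,x_0+r]$.

*Normalization.* For $\mathrm{Re}\,\tau>0$, the Laplace transform of $\mathrm{Ai}^2$ gives
$$\int e^{\tau\xi}\,\hbar^{-1/3}\mathrm{Ai}^2(\hbar^{-2/3}\xi)\,d\xi=\frac{e^{\hbar^2\tau^3/12}}{2\sqrt{\pi\tau}}.$$
At $\hbar=0$, the right side is the transform of $(2\pi)^{-1}(-\xi)_+^{-1/2}$. On the imaginary axis the two transforms differ by $O(\hbar^2|\tau|^{5/2})$. The two functions therefore differ by $O(\hbar^2)$ when tested against smooth functions with fixed compact support and uniformly bounded derivatives.

Choose nonnegative $\chi_\pm\in C_c^\infty(J_\pm)$ whose sum is $1$ near $[x_-,x_+]$. Changing variables to $\xi=\zeta$ gives
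$$\int\chi_\pm f_\pm^2\,dx=\frac1{2\pi}\int_{V<\epsilon}\frac{\chi_\pm\,dx}{\sqrt{\epsilon-V}}+O(\hbar^2).\tag{A1}$$
In particular, $C_+^2+C_-^2$ is bounded above and below by positive constants.

*Matching.* Write $\mathrm{Ai}=\mathsf m\sin\vartheta$ and $\mathrm{Bi}=\mathsf m\cos\vartheta$, with $\mathsf m>0$ and $\vartheta(+\infty)=0$. The standard expansions as $\xi\to+\infty$ [12], which may be differentiated, are
$$\mathsf m(-\xi)^2=\frac{1+O(\xi^{-3})}{\pi\sqrt\xi},\qquad\vartheta(-\xi)=\frac23\xi^{3/2}+\frac\pi4-\frac5{48}\xi^{-3/2}+O(\xi^{-9/2}).$$
Let $\vartheta_\pm$ be the phases of $f_\pm$ at $x_0$, and put $n=\pi^{-1/2}(\epsilon-V)^{-1/4}$. At $x_0$, the linear map
$$f\mapsto\big(f/n,\ \pi\hbar(nf'-n'f)\big)$$
sends $f_\pm$ to $(\sin\vartheta_\pm,\mp\cos\vartheta_\pm)+O(\hbar^2)$. Applying it to the two expressions for $\psi$ gives, for an integer $k$,
$$C_+^2=C_-^2+O(\hbar^2),\qquad\vartheta_++\vartheta_-=\pi(k+1)+O(\hbar^2).$$
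The first relation and (A1) give $C_+^2=2\pi/A'(\epsilon)+O(\hbar^2)$, which proves (14).

The eigenfunction has no zeros in the two forbidden regions. In the allowed region, the $C^1$ approximation shows that it has $k$ zeros. By Sturm's theorem it is level number $k$. Finally, the expansion of $\vartheta$ gives, for a smooth function $a$,
$$\vartheta_++\vartheta_-=\frac{A(\epsilon)+\hbar^2a(\epsilon)}{2\hbar}+\frac\pi2+O(\hbar^3).$$
Since $k+\frac12=N+j$, this proves (13). ∎
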